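# An Elementary Proof of the Variance-Dependent Generalization Error Bound for Moment Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Xu and Zeevi on the variance-dependent rate of moment-penalized estimation over general hypothesis classes. Their proof imports Talagrand's inequality, concentration of empirical Rademacher complexities, the contraction principle and Bernstein's inequality. We give a shorter proof that imports none of them: its only probabilistic tools are Jensen's inequality, Markov's inequality and the union bound. The main idea is to replace the samples, one at a time, by rescaled Rademacher terms. The estimator and the assumptions are unchanged, including their numerical constants. The proof also shows that sample splitting is unnecessary.

## 1 Introduction

### 1.1 Background

**Problem statement.** Let $z_1,\dots,z_n$ be independent samples from a distribution $\mathbb P$, with empirical distribution $\mathbb P_n$. Each hypothesis $h\in\mathcal H$ has a loss $\ell_h(z)\in[-B,B]$, where $B>0$, and $h^*$ minimizes $\mathbb P\ell_h$. Write
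$$\mathcal L_0=\mathbb P\ell_{h^*},\qquad \mathcal V^*=\operatorname{Var}[\ell_{h^*}(z)],\qquad \mathcal E(h)=\mathbb P\ell_h-\mathcal L_0 .$$
One seeks an estimator whose generalization error $\mathcal E$ is small when $\mathcal V^*$ is small.

Xu and Zeevi [16] construct an estimator with error of order $\psi(\mathcal V^*)\vee r^*/B$. Here $\psi$ bounds the empirical local Rademacher complexity, $r^*$ is the fixed point of $B\psi$, and $\vee$ denotes the maximum. For rich classes this improves on earlier results for variance penalization [4, 9, 11]. It is the lead result of [16] (Theorem 2 there), and it is the theorem we reprove. We do not treat the loss-dependent and fast-rate results of that paper.

**Main difficulties in the proof.** First, the deviation of an empirical process must be controlled by its variance, so the bounded differences inequality is too weak. The constants matter too, because they are built into the estimator. Second, the estimator localizes by empirical second moments, while concentration applies to classes fixed in advance.

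### 1.2 Contributions and organization of the paper

(1) We give a short replacement argument that yields every concentration inequality the theorem needs, with the required constants (Section 2).

(2) We deduce the theorem by one deterministic induction over radii. The same argument gives the second-stage bound of [16], which has no sub-root assumption (Section 3).

The complete proof consists of Section 2.2 and Appendix A. All citations are for credit or comparison.

## 2 The "rescaled replacement" procedure

### 2.1 The existing route

Let $\upsilon_1,\dots,\upsilon_n$ be independent uniform signs, independent of the samples. For a nonempty function class $\mathcal G$, set
$$\mathfrak R_n\mathcal G=\mathbb E_\upsilon\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\upsilon_ig(z_i),\qquad \mathfrak R\mathcal G=\mathbb E\,\mathfrak R_n\mathcal G .$$
As in [16], we assume that all suprema are measurable.

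The proof in [16] starts from a high-probability bound on $\sup_g(\mathbb P-\mathbb P_n)g$ in terms of $\mathfrak R_n\mathcal G$ [1, Theorem 2.1]. That bound combines symmetrization with two results proved by the entropy method: Bousquet's form [3] of Talagrand's inequality [15], and a lower tail bound for $\mathfrak R_n\mathcal G$ [2]. The contraction principle then extends it to squares.

### 2.2 The "rescaled replacement" principle

The following lemma reduces an exponential inequality for $n$ samples to one for a single sample.

**Lemma 1 (replacement).** *Let $X$ and $Y$ be uniformly bounded random functions on a set $\mathcal G$, each determined by one sample $z$ and one sign $\upsilon$. Let $\Phi$ be one of the functionals $a\mapsto\sup a$ and $a\mapsto-\sup a$. Suppose that for a constant $v$ and every bounded $a:\mathcal G\to\mathbb R$ with $\max a=0$,*
$$\log\mathbb E_z\exp\big(\mathbb E_\upsilon\Phi(a+X)\big)\le v+\mathbb E\,\Phi(a+Y).\tag{1}$$
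*Then the copies $X_i,Y_i$ determined by $(z_i,\upsilon_i)$ satisfy*
$$\log\mathbb E_z\exp\Big(\mathbb E_\upsilon\Phi\Big(\sum_{i=1}^nX_i\Big)\Big)\le nv+\mathbb E\,\Phi\Big(\sum_{i=1}^nY_i\Big).$$

**Proof.** Put $\Delta(a,z)=\mathbb E_\upsilon\Phi(a+X)-\mathbb E\,\Phi(a+Y)$, so that (1) reads $\mathbb E_ze^{\Delta(a,z)}\le e^v$. This extends to every bounded $a$. Indeed, adding a constant to $a$ leaves $\Delta$ unchanged. Passing to $\min(a,\sup a-\varepsilon)$, which attains its maximum, changes $\Delta$ by at most $2\varepsilon$.

Define
$$H_k=\mathbb E\Big[\Phi\Big(\sum_{i\le k}X_i+\sum_{i>k}Y_i\Big)\,\Big|\,z_1,\dots,z_k\Big],\qquad a_k=\sum_{i<k}X_i+\sum_{i>k}Y_i .$$
The pair $(z_k,\upsilon_k)$ is independent of $(a_k,z_1,\dots,z_{k-1})$. Hence $H_k-H_{k-1}=\mathbb E[\Delta(a_k,z_k)\mid z_1,\dots,z_k]$, and Jensen's inequality gives
$$\mathbb E\big[e^{H_k-H_{k-1}}\mid z_1,\dots,z_{k-1}\big]\le\mathbb E\big[e^{\Delta(a_k,z_k)}\mid z_1,\dots,z_{k-1}\big]\le e^v .$$
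Therefore $\mathbb Ee^{H_n}\le e^{nv+H_0}$, which is the claim. $\square$

To verify (1), we bound the exponential linearly. This puts a constant factor $K$ in front of the supremum. Because $a\le0$, the factor can be moved onto the new sample alone:
$$K\sup(a+X)\le\sup(a+KX)\qquad(K\ge1),$$
and the reverse inequality holds for $0\le K\le1$. Each sample is thus rescaled once, and the factors do not accumulate over the $n$ steps. This gives the following result, proved in Appendix A.1.

**Proposition 1 (concentration on a fixed class).** *Let $\mathcal G$ be a nonempty class with $|g|\le2B$ and $|g-g'|\le2B$ pointwise for all $g,g'\in\mathcal G$, and let $\tau>0$.*

*(a) Suppose $r\ge512B^2\tau$ and $\mathbb Pg^2\le r$ for all $g\in\mathcal G$. Let $\phi$ be $1$-Lipschitz on $[-2B,2B]$, with $\phi(0)=0$. With probability at least $1-e^{-n\tau}$,*
$$\sup_{g\in\mathcal G}(\mathbb P-\mathbb P_n)\phi(g)\le3\,\mathfrak R\mathcal G+\sqrt{2r\tau}+2B\tau .$$

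*(b) With probability at least $1-e^{-n\tau}$,*
$$3\,\mathfrak R\mathcal G\le4\,\mathfrak R_n\mathcal G+7B\tau .$$

### 2.3 Relation to existing approaches

**Concentration.** Up to constants, Proposition 1 is known [1–3]. Other routes to Talagrand-type inequalities use concentration on the discrete cube [12], infimum convolution [14], or martingale comparison [8]. We are not aware of an earlier proof by the rescaling above, but several of its ingredients are borrowed:

- Exchanging one summand at a time is Lindeberg's method.
- Potentials that fill in future samples with scaled Rademacher terms appear in online learning [13].
- Comparison with the maximizer computed without the current sample is used in [3, 5].
- Identity (4) below comes from the usual proof of the contraction principle [7, 10].

**Localization.** Nesting population and empirical balls from the largest radius downward is an idea of Koltchinskii and Panchenko [6]. Comparing the balls through the class of squares follows [1]. The dyadic union bound, and the use of the penalty in Part III of our proof, follow [16].

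## 3 Variance-dependent rates

### 3.1 Preliminaries

Let $\mathcal F=\{\ell_h-\ell_{h^*}:h\in\mathcal H\}$ be the excess loss class, and put
$$\mathcal F(r)=\{f\in\mathcal F:\mathbb Pf^2\le r\},\qquad\widehat{\mathcal F}(r)=\{f\in\mathcal F:\mathbb P_nf^2\le r\}.$$

**Definition 1 (surrogate function).** A surrogate is a function $\psi(r;\eta)$, possibly depending on the samples, that is non-negative, non-decreasing and bounded in $r\ge0$. For each $r>0$ and $\eta\in(0,1)$ it must satisfy, with probability at least $1-\eta$,
$$4\,\mathfrak R_n\widehat{\mathcal F}(2r)+\sqrt{\frac{2r\log(8/\eta)}n}+\frac{9B\log(8/\eta)}n\le\psi(r;\eta).\tag{2}$$
It is *sub-root* if $\psi(r;\eta)/\sqrt r$ is non-increasing on $(0,4B^2]$.

**Definition 2 (fixed point).** For a non-negative, non-decreasing, bounded $\varphi$ on $[0,\infty)$, the fixed point is $p=\sup\{r\ge0:r\le\varphi(r)\}$.

Monotonicity gives $p\le\varphi(p)\le\varphi(\varphi(p))$, so $\varphi(p)=p$. Also $\varphi(r)<r$ for $r>p$. Thus $p$ is the largest solution of $\varphi(r)=r$, as in [16].

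### 3.2 Variance-dependent rates via moment penalization

Fix $\delta\in(0,1)$, let $C_n=2\log_2n+5$, and abbreviate $\psi(r)=\psi(r;\delta/C_n)$.

**Strategy 1 (the moment-penalized estimator of [16]).** For a centering constant $c$, choose
$$\hat h_c\in\operatorname*{arg\,min}_{h\in\mathcal H}\Big\{\mathbb P_n\ell_h+\psi\big(16\,\mathbb P_n(\ell_h-c)^2\big)\Big\}.\tag{3}$$
The two-stage estimator $\hat h_{\rm MP}$ uses $c=\hat{\mathcal L}_0:=\inf_h\mathbb P_{S'}\ell_h$, where $\mathbb P_{S'}$ is the empirical distribution of an auxiliary i.i.d. sample $S'$ of size $n$ from $\mathbb P$.

**Theorem 1 (variance-dependent rate).** *Let $r^*$ and $\bar r$ be the fixed points of $B\psi$ and $16B\psi$, respectively. With probability at least $1-\delta$, both of the following hold.*

*(a) For every $c\in\mathbb R$,*
$$\mathcal E(\hat h_c)\le2\psi\Big(96\big[\mathcal V^*\vee(c-\mathcal L_0)^2\vee\bar r\big]\Big).$$

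*(b) If $\psi$ is sub-root, then*
$$\mathcal E(\hat h_{\rm MP})\le2\psi(96\,\mathcal V^*)\vee\frac{2^{16}r^*}B .$$

**Remarks.** 1) Theorem 2 of [16] asserts that $\mathcal E(\hat h_{\rm MP})\le2\psi(c_1\mathcal V^*)\vee c_1r^*/(8B)$ with probability at least $1-2\delta$, for an absolute constant $c_1$. Part (b) implies this with $c_1=2^{19}$. We have not optimized the constant.

2) Part (a) is the second-stage theorem of [16, Appendix A.4.1], here stated simultaneously for all $c$.

3) The proof never uses independence between $S'$ and the primary sample. One may therefore take $S'=(z_1,\dots,z_n)$.

**Comparison with the existing proof.** The table matches the steps of [16, Appendix A.4] with ours.

| In [16] | Here |
|---|---|
| Talagrand's inequality, symmetrization, contraction and Bernstein's inequality, all imported | One single-sample calculation, Proposition 1(a) |
| Lower tail of $\mathfrak R_n$, imported through [1] | The same method with $K<1$, Proposition 1(b) |
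| Two localization lemmas, and an auxiliary random fixed point compared with $\bar r$ by contradiction | One induction over radii |
| Separate analysis of the first stage | Proposition 1(a) at the largest radius |

The last step also repairs a small gap. In [16], $(\mathbb P_{S'}-\mathbb P)\ell_{h^*}$ is bounded by a supremum over $\mathcal F$, which fails when $\mathcal H=\{h^*\}$. We use the loss class instead, which has the same Rademacher complexity.

## 4 Concluding remarks

All the concentration behind the variance-dependent rate comes from two inequalities about a single sample. Rescaling lets them pass to $n$ samples at the price of a constant factor on the Rademacher complexity, and the factor $4$ in (2) leaves room for that price. The rest of the argument is a union bound followed by deterministic reasoning.

## References

[1] P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Ann. Statist.* 33, 2005.

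[2] S. Boucheron, G. Lugosi and P. Massart. Concentration inequalities using the entropy method. *Ann. Probab.* 31, 2003.

[3] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Acad. Sci. Paris, Sér. I* 334, 2002.

[4] D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. *Ann. Statist.* 51, 2023.

[5] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33, 2005.

[6] V. Koltchinskii and D. Panchenko. Rademacher processes and bounding the risk of function learning. In *High Dimensional Probability II*, 2000.

[7] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[8] A. Marchina. Concentration inequalities for suprema of unbounded empirical processes. *Ann. H. Lebesgue* 4, 2021.

[9] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

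[10] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* 4, 2003.

[11] H. Namkoong and J. C. Duchi. Variance-based regularization with convex objectives. *NeurIPS*, 2017.

[12] D. Panchenko. Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.* 31, 2003.

[13] A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. *NeurIPS*, 2012.

[14] P.-M. Samson. Infimum-convolution description of concentration properties of product probability measures, with applications. *Ann. Inst. H. Poincaré Probab. Statist.* 43, 2007.

[15] M. Talagrand. New concentration inequalities in product spaces. *Invent. Math.* 126, 1996.

[16] Y. Xu and A. Zeevi. Towards optimal problem dependent generalization error bounds in statistical learning theory. arXiv:2011.06186, 2020; *Math. Oper. Res.*, doi:10.1287/moor.2021.0076. Our numbering and comparisons refer to the arXiv text.

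## Appendix A: Proofs for Section 2 and Section 3

### A.1 Proof of Proposition 1

Fix a bounded $a:\mathcal G\to\mathbb R$ with $a\le0$ and $a(g_0)=0$ for some $g_0\in\mathcal G$. For $s\ge0$, writing out the two values of $\upsilon$ and using symmetry in $g,g'$ gives
$$2\,\mathbb E_\upsilon\sup_g\big[a(g)+s\upsilon g(z)\big]=\sup_{g,g'}\big[a(g)+a(g')+s|g(z)-g'(z)|\big].\tag{4}$$

**Proof of (a).** Let $\lambda=\sqrt{2\tau/r}\le1/(16B)$, and put
$$X(g)=\lambda\big(\mathbb P\phi(g)-\phi(g(z))\big),\qquad Y(g)=3\lambda\upsilon g(z).$$
Since $|\phi(g)|\le|g|$, each $X(g)$ is centered, has variance at most $\lambda^2r=2\tau$, and satisfies $|X(g)|\le4B\lambda\le1/4$. The bound $e^x\le1+x+x^2/2+|x|^3/4$ on $[-1,1]$ gives
$$\mathbb Ee^{X(g_0)}\le1+v,\qquad v:=\tau+2B\lambda\tau .$$

Let $W=\sup(a+X)$, so that $X(g_0)\le W\le1/4$. The exponential has slope at most $3/2$ on $(-\infty,1/4]$. Hence $e^W\le e^{X(g_0)}+\frac32\big(W-X(g_0)\big)$, and
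$$\log\mathbb Ee^W\le\mathbb Ee^W-1\le v+\tfrac32\,\mathbb EW.\tag{5}$$
Because $a\le0$,
$$3W\le\sup(2a+3X)\le\sup_g\big[a(g)+3\lambda\mathbb P\phi(g)\big]+\sup_{g'}\big[a(g')-3\lambda\phi(g'(z))\big].$$
Take expectations and move $\mathbb P$ outside the first supremum. The Lipschitz property and (4) then give
$$3\,\mathbb EW\le\mathbb E\sup_{g,g'}\Big[a(g)+a(g')+3\lambda\big(\phi(g(z))-\phi(g'(z))\big)\Big]\le2\,\mathbb E\sup(a+Y).$$
Together with (5), this is (1) for $\Phi=\sup$.

By Lemma 1, $Z=\sup_g(\mathbb P-\mathbb P_n)\phi(g)$ satisfies $\log\mathbb Ee^{n\lambda Z}\le nv+3n\lambda\,\mathfrak R\mathcal G$. By Markov's inequality, with probability at least $1-e^{-n\tau}$,
$$Z\le3\,\mathfrak R\mathcal G+\frac{v+\tau}\lambda=3\,\mathfrak R\mathcal G+\sqrt{2r\tau}+2B\tau .$$

**Proof of (b).** Let $\mu=1/(7B)$, $X(g)=4\mu\upsilon g(z)$ and $Y(g)=3\mu\upsilon g(z)$. By (4), the variable $U=\mathbb E_\upsilon\sup(a+X)$ lies in $[0,4/7]$. On this interval $e^{-u}\le1-3u/4$, by convexity and $e^{-4/7}<4/7$. Using $a\le0$ again,
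$$\log\mathbb Ee^{-U}\le-\tfrac34\,\mathbb EU=-\mathbb E\sup\big(\tfrac34a+Y\big)\le-\mathbb E\sup(a+Y).$$
This is (1) for $\Phi=-\sup$ and $v=0$. Lemma 1 gives $\mathbb E\exp\big(n\mu(3\,\mathfrak R\mathcal G-4\,\mathfrak R_n\mathcal G)\big)\le1$, and Markov's inequality finishes the proof. $\square$

### A.2 Proof of Theorem 1

**Part I: the good event.** Set
$$\eta=\frac\delta{C_n},\qquad\tau=\frac{\log(8/\eta)}n,\qquad r_0=512B^2\tau,\qquad R=4B^2\vee r_0,$$
$$D(r)=3\,\mathfrak R\mathcal F(r)+\sqrt{2r\tau}+2B\tau .$$
Let $\Gamma$ consist of those radii $R,R/2,R/4,\dots$ that are at least $r_0$. Since $R/r_0\le n$, we have $|\Gamma|\le1+\log_2n$. Note also that $\mathcal F(R)=\widehat{\mathcal F}(2R)=\mathcal F$.

We collect five facts. Each use of Proposition 1 fails with probability at most $\eta/8$, and each use of (2) with probability at most $\eta$.

**(E1)** *For all $r\in\Gamma$ and $f\in\mathcal F(r)$, we have $(\mathbb P-\mathbb P_n)f\le D(r)$ and $|(\mathbb P-\mathbb P_n)f^2|\le4BD(r)$.* Apply Proposition 1(a) to $\mathcal F(r)$ with $\phi(x)=x$ and $\phi(x)=\pm x^2/(4B)$.

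**(E2)** *For all $r\in\Gamma$, if $\mathcal F(r)\subseteq\widehat{\mathcal F}(2r)$ then $D(r)\le\psi(r)$.* Proposition 1(b) gives $D(r)\le4\,\mathfrak R_n\mathcal F(r)+\sqrt{2r\tau}+9B\tau$. Now use (2).

**(E3)** *$256r^*\ge r_0$ and $\bar r\ge r_0$.* For $\kappa\in\{1,16\}$, inequality (2) at $r=2\kappa^2B^2\tau$ gives $\kappa B\psi(r)\ge\kappa B\sqrt{2r\tau}=r$.

**(E4)** *$\mathbb P_n(\ell_{h^*}-\mathcal L_0)^2\le2(\mathcal V^*\vee r_0)$.* Apply Proposition 1(a) to the singleton $\{\ell_{h^*}-\mathcal L_0\}$, whose Rademacher complexity is zero, with $r=\mathcal V^*\vee r_0$ and $\phi(x)=-x^2/(4B)$. This bounds the left side by $\mathcal V^*+4B\sqrt{2r\tau}+8B^2\tau\le r+r/4+r/64$.

**(E5)** *$|\hat{\mathcal L}_0-\mathcal L_0|\le D(R)$.* The left side is at most $\sup_h|(\mathbb P-\mathbb P_{S'})\ell_h|$. Apply Proposition 1(a) on $S'$, with $r=R$ and $\phi(x)=\pm x$, to the class $\{\ell_h:h\in\mathcal H\}$. This class is a translate of $\mathcal F$, so it has the same Rademacher complexity.

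The total failure probability is at most
$$\Big(\tfrac32|\Gamma|+2+\tfrac38\Big)\eta\le C_n\eta=\delta .$$
From now on we assume (E1)–(E5), and the argument is deterministic.

**Part II: localization by induction.** Let $\rho$ be any number such that
$$\rho\ge r_0\qquad\text{and}\qquad16B\psi(r)\le r\quad\text{for all }r\in(\rho,4B^2].\tag{6}$$
We claim that for $r=R$, and for every $r\in\Gamma$ with $r>\rho$,
$$\widehat{\mathcal F}(r/2)\subseteq\mathcal F(r)\subseteq\widehat{\mathcal F}(2r).\tag{7}$$
This is trivial at $R$. Suppose it holds at $r\in\Gamma$, and $r/2>\rho$. Then $R>r_0$, so $r\le R=4B^2$. By (E1), (E2) and (6),
$$|(\mathbb P-\mathbb P_n)f^2|\le4B\psi(r)\le r/4\qquad\text{for all }f\in\mathcal F(r).$$
Both $\widehat{\mathcal F}(r/4)$ and $\mathcal F(r/2)$ lie in $\mathcal F(r)$, so this yields $\widehat{\mathcal F}(r/4)\subseteq\mathcal F(r/2)\subseteq\widehat{\mathcal F}(r)$. That is (7) at $r/2$, and the claim follows.

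Given $f\in\mathcal F$, put $s=4\mathbb P_nf^2\vee2\rho$, and let $r$ be the largest of $R,R/2,\dots$ that is at most $s$. Either $r=R$ or $r>s/2$. In the second case $r>\rho$, so $r\in\Gamma$, and $\mathbb P_nf^2<r/2$. In both cases (7) holds at $r$ and $f\in\mathcal F(r)$. By (E1) and (E2),
$$(\mathbb P-\mathbb P_n)f\le\psi(r)\le\psi\big(4\mathbb P_nf^2\vee2\rho\big).\tag{8}$$

**Part III: the estimator.** Fix $c$, and write $m(h)=16\,\mathbb P_n(\ell_h-c)^2$ and $f=\ell_{\hat h_c}-\ell_{h^*}$. Then $4\mathbb P_nf^2\le m(\hat h_c)\vee m(h^*)$. Definition (3) gives $\mathbb P_nf+\psi(m(\hat h_c))\le\psi(m(h^*))$. Hence, by (8),
$$\mathcal E(\hat h_c)=\mathbb Pf\le\mathbb P_nf+\psi\big(m(\hat h_c)\big)+\psi\big(m(h^*)\vee2\rho\big)\le2\psi\big(m(h^*)\vee2\rho\big).$$
By (E4), $m(h^*)\le64(\mathcal V^*\vee\rho)+32(c-\mathcal L_0)^2$. Therefore
$$\mathcal E(\hat h_c)\le2\psi\Big(96\big[\mathcal V^*\vee(c-\mathcal L_0)^2\vee\rho\big]\Big).\tag{9}$$

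**Part IV: final steps.** The choice $\rho=\bar r$ satisfies (6), by (E3) and Definition 2. So (9) proves (a).

For (b), take $\rho=256r^*$, which is at least $r_0$ by (E3). For $r\in(\rho,4B^2]$, the sub-root property and $B\psi(r^*)=r^*$ give
$$B\psi(r)\le\sqrt{rr^*}\le r/16,\tag{10}$$
so (6) holds.

Moreover, $(\hat{\mathcal L}_0-\mathcal L_0)^2\le\rho$. This is immediate if $\rho\ge4B^2$. Otherwise $R=4B^2$, and (E5), (E2) and (10) give $|\hat{\mathcal L}_0-\mathcal L_0|\le\psi(4B^2)\le2\sqrt{r^*}$.

Finally, $B\psi(96\rho)\le96\rho$ because $96\rho>r^*$. Thus (9) with $c=\hat{\mathcal L}_0$ yields
$$\mathcal E(\hat h_{\rm MP})\le2\psi(96\,\mathcal V^*)\vee\frac{192\rho}B\le2\psi(96\,\mathcal V^*)\vee\frac{2^{16}r^*}B .\qquad\square$$
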